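# THE SPARSEST INTEGER MEASUREMENT MATRICES FOR NON-NEGATIVE COMPRESSIVE SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensor built from integer numbers of sensing units can hold only a limited number of different units. We ask how small this number can be if $m$ noiseless readings must determine every non-negative $k$-sparse signal of length $n$ by linear programming. For fixed $\varepsilon>0$ and $(2+\varepsilon)k\le m\le n/4$, we prove that the answer is of order

$$\frac nm\,\min\Big\{k,\ \frac{\log(n/k)}{\log(m/k)}\Big\}.$$

The lower bound holds for every real matrix in which any $2k$ columns are independent. The upper bound is attained by non-negative integer matrices whose entries may have polynomially many bits. In particular, $3k$ sensors suffice with only $O(\log(n/k))$ non-zero entries per column, whereas expander matrices of this column weight use order $k\log(n/k)$ sensors. At this sparsity and with $3k$ sensors, the entries must grow at least polynomially in $n/k$.

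## 1. INTRODUCTION

*Compressive sensing* [1] seeks to recover a sparse vector $\boldsymbol x\in\mathbb R^n$ from $m\ll n$ readings $\boldsymbol y=\boldsymbol A\boldsymbol x$. Hardware often restricts the choice of $\boldsymbol A$. Zhang, Abdi and Fekri [2] studied one such restriction, arising in miRNA sensing. There, $A_{ij}$ counts the plasmids of type $j$ in sensor $i$, and a sensor has room for only a few types. Thus $\boldsymbol A$ has non-negative integer entries and sparse rows. They bounded the coherence and the RIP constant of a random matrix of this kind, as a means of estimating the number of sensors.

We ask what the best matrix of this kind can achieve. The signal is a vector of concentrations, so we take it to be non-negative.

Coherence and RIP cannot answer this question. The coherence condition in [2] forces $m=\Omega(\min\{k^2,n\})$ by the Welch bound [1], and quadratic lower bounds also hold for binary and non-negative RIP matrices [3,4]. In [5,6], Vandermonde-type matrices recover non-negative signals from the optimal $2k+1$ readings, but they are dense. In [7,8], expander graphs give sparse binary matrices, with order $k\log(n/k)$ rows and order $\log(n/k)$ ones per column. The closest earlier work is [9], which perturbs the non-zero entries of a weak expander. If the columns have weight $d$ and any $r$ of them are independent, that method recovers sparsity about $r/d$. It therefore needs about $dk$ rows or more. We remove this factor $d$.

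Write $m=2k(1+\gamma)$, and assume $2k<m\le n/4$. This paper makes the following contributions.

- We determine the least possible row weight within a factor $O(\log(2+1/\gamma))$, which is constant when $\gamma$ is bounded away from zero (Theorem 8). Within this factor, linear programming on non-negative signals needs no denser sensors than exhaustive search on signed signals.
- We show that integer multiplicities are essential. With row weight $\Theta((n/k)\log(n/k))$, integer matrices can use $3k$ sensors, while binary matrices need $\Omega(k\log(n/k)/\log\log(n/k))$.

The lower bounds use standard counting arguments, and the main work is the construction. Its nested equations resemble integrated interleaved codes [10], and the counting of subtrees is borrowed from model-based compressive sensing [11,12]. The step from matchings to independent columns is as in [9]. The new ingredient is a version of Descartes' rule of signs for nested intervals. It shows that only a small part of a large system of equations matters for any one support, so all the equations can share the same $m$ sensors.

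## 2. SYSTEM MODEL

We observe $\boldsymbol y=\boldsymbol A\boldsymbol x$, where $\boldsymbol A\in\mathbb Z_+^{m\times n}$ and $\boldsymbol x\ge0$. The positive gains in [2] are absorbed into $\boldsymbol x$. The *weight* of a row or column is its number of non-zero entries. Logarithms are natural, and implied constants are absolute.

**Definition** ($k$-recovering matrix)**.** The matrix $\boldsymbol A$ is *$k$-recovering* if every $k$-sparse $\boldsymbol x\ge0$ is the only non-negative solution $\boldsymbol x'$ of $\boldsymbol A\boldsymbol x'=\boldsymbol A\boldsymbol x$.

For such a matrix, decoding is a linear feasibility problem. Let $w(n,k,m)$ be the least $w$ for which some $k$-recovering matrix in $\mathbb Z_+^{m\times n}$ has all row weights at most $w$. Throughout,

$$2k<m\le \frac n4,\qquad \gamma:=\frac m{2k}-1,\qquad d_*:=\min\Big\{k,\ \frac{\log(n/k)}{\log(1+\gamma)}\Big\}. \tag{1}$$

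We use the following known characterization [9].

**Lemma 1.** *A matrix is $k$-recovering if and only if every non-zero vector in its kernel has more than $k$ negative entries. In that case, any $2k$ of its columns are independent.*

*Proof.* A second solution $\boldsymbol x'$ gives a kernel vector $\boldsymbol x'-\boldsymbol x$ that is negative only within the support of $\boldsymbol x$. Conversely, the positive and negative parts of a kernel vector produce the same readings. For the last claim, apply the condition to both $\boldsymbol z$ and $-\boldsymbol z$. ■

## 3. LOWER BOUNDS

### 3.1. Row weight

Independent columns cannot be confined to too few rows [9]. Averaging over sets of rows turns this fact into a bound on the weight. A related sparsity bound for RIP matrices appears in [13].

**Lemma 2.** *Suppose that any $2k$ columns of $\boldsymbol A\in\mathbb R^{m\times n}$ are independent, and that all row weights are at most $w$. Then $w\ge nd_*/(24m)$.*

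*Proof.* At least $n/2$ columns have weight at most $d:=\lfloor 2wm/n\rfloor$. The claim is immediate if $d>k$, so assume $d\le k$.

Choose a uniformly random set $Y$ of $2k-1$ rows. Each of these columns is supported in $Y$ with probability at least

$$\prod_{i=0}^{d-1}\frac{2k-1-i}{m-i}\ \ge\ \Big(\frac{k}{m-k+1}\Big)^d\ \ge\ (1+\gamma)^{-4d}.$$

The last step uses $(m-k+1)/k=1+2\gamma+1/k\le1+4\gamma$.

Fewer than $2k$ columns can be supported in $Y$. Hence $(1+\gamma)^{4d}\ge n/(4k)\ge(n/k)^{1/3}$, since $n\ge8k$. This gives $d\ge d_*/12$. ■

### 3.2. Size of the entries

The next bound is the counting argument from coin weighing [14].

**Lemma 3.** *If a $k$-recovering matrix has entries in $\{0,\dots,M\}$ and row weights at most $w$, then*

$$m\,\log\Big(e\Big(1+\frac{2kwM}{n}\Big)\Big)\ \ge\ k\log\frac n{2k}.$$

*Proof.* At least $n/2$ columns have sum at most $2wMm/n$. Their $k$-subsets produce at least $(n/2k)^k$ distinct readings. Each reading is a vector in $\mathbb Z_+^m$ with sum at most $u:=\lfloor2kwMm/n\rfloor$. There are $\binom{u+m}{m}\le(e(1+u/m))^m$ such vectors. ■

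## 4. LAYERED EQUATIONS

In this section, we set up a system of equations on nested intervals. It is far too large to serve as a sensing matrix. We show, however, that few of its equations are needed for any given support.

### 4.1. Cells and rounds

Fix integers $N\ge1$, $B\ge2$ and $c\ge1$. Let $h\ge0$ be the least integer with $2cNB^h\ge n$. For $0\le\ell\le h$, *level* $\ell$ consists of the $N_\ell:=NB^\ell$ *cells*

$$\{j\in\mathbb Z:\ (i-1)n/N_\ell<j\le in/N_\ell\},\qquad 1\le i\le N_\ell .$$

A cell is identified by the pair $(\ell,i)$ and may be empty. The cells form a $B$-ary forest with $N$ roots. A cell of level $\ell$ has at most $\lceil n/N_\ell\rceil$ elements, so a cell of level $h$ has at most $2c$.

There are $T:=c(h+1)$ *rounds*. The first $c$ rounds use level $0$, the next $c$ use level $1$, and so on. A *node* is a pair $(r,I)$, where $I$ is a cell of the level used in round $r$.

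The nodes also form a forest. Within a level, $(r,I)$ has the single child $(r+1,I)$. When the level changes, it has $B$ children, one for each child of the cell $I$.

For $\boldsymbol z\in\mathbb R^n$, define the polynomial $z_I(X):=\sum_{j\in I}z_jX^j$. The node $(r,I)$ carries the two linear equations

$$z_I(2r-1)=0,\qquad z_I(2r)=0. \tag{2}$$

Their coefficients are non-negative integers, at most $(2T)^n$.

### 4.2. Sign changes on nested intervals

Let $V(q)$ be the number of sign changes in the coefficients of a real polynomial $q$, ignoring zeros. We use the classical inequality [15]

$$V\big((X-a)\,q\big)\ge V(q)+1\qquad(q\ne0,\ a>0). \tag{3}$$

It implies Descartes' rule: a non-zero polynomial $q$ has at most $V(q)$ positive roots. Note also that $V(q)$ is at most twice the number of negative coefficients.

**Lemma 4.** *Suppose that $\boldsymbol z$ satisfies all equations of rounds $1,\dots,i$. Let $(\sigma,J)$ be a node with $\sigma\le i$. Consider the nodes $(r,I)$ in its subtree, including itself, with $r\le i$ and $z_I\ne0$. Their number is at most the number of negative entries of $\boldsymbol z$ in $J$.*

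*Proof.* Let $n_r$ count these nodes in round $r$. It suffices to prove

$$V(z_J)\ge2(n_\sigma+\dots+n_i). \tag{4}$$

Put $Q(X):=(X-2r+1)(X-2r)$ with $r=i$. For each node $(i,I)$ in the subtree, (2) gives a factorization $z_I=Q\,z'_I$.

The leading and constant coefficients of $Q$ are positive. Therefore, if $z_I\neq0$, the exponents of $z'_I$ lie in the interval $I$, and its first and last non-zero coefficients have the same signs as those of $z_I$. Moreover, $V(z_I)\ge V(z'_I)+2$ by (3).

Concatenate the coefficients of the $z'_I$ to obtain a vector $\boldsymbol z'$ on $J$. The sign changes between consecutive non-zero cells are the same for $\boldsymbol z$ and $\boldsymbol z'$. Hence

$$V(z_J)\ge V(z'_J)+2n_i.$$

Now let $(r,I)$ be a node of the subtree with $r<i$. Its cell is a union of cells of round $i$, so again $z_I=Q\,z'_I$. Thus $z'_I\ne0$ exactly when $z_I\ne0$. Since $Q$ does not vanish at $2r-1$ or $2r$, the vector $\boldsymbol z'$ satisfies the equations of this node.

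We can therefore repeat the argument with $\boldsymbol z'$ and round $i-1$, and continue down to round $\sigma$. This proves (4). ■

### 4.3. Number of active equations

Fix a set $S\subseteq\{1,\dots,n\}$ with $|S|\le k$. For $0\le r\le T$, define the convex cone

$$Z_r:=\{\boldsymbol z:\ z_j\ge0\text{ for }j\notin S,\ \text{and (2) holds in rounds }1,\dots,r\}.$$

Let $U_r$ be the union of the supports of the vectors in $Z_r$. Then $U_0\supseteq U_1\supseteq\dots\supseteq U_T$.

On a cell of level $h$, a vector in $Z_T$ gives a polynomial with at most $2c$ terms and $2c$ positive roots. By Descartes' rule this polynomial is zero. Thus $Z_T=\{0\}$ and $U_T=\emptyset$.

**Definition** (Active equations)**.** A node $(r,I)$ *survives* if $I\cap U_r\ne\emptyset$. A node is *active* if it is a root or its parent survives. The equations of active nodes are called *active for $S$*.

**Lemma 5.** *At most $k$ nodes survive. Consequently, the number of equations active for $S$ is at most*

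$$2\Big(N+k+\frac{(B-1)k}{c}\Big). \tag{5}$$

*Every inactive equation of round $r$ holds throughout $Z_{r-1}$.*

*Proof.* For $1\le i<T$, let $\mathscr D_i$ consist of the nodes $(r,I)$ with $r\le i$ whose cell meets $U_i$ but not $U_{i+1}$. Since $U_T=\emptyset$, every surviving node belongs to some $\mathscr D_i$.

Fix $i$. A generic positive combination of vectors in $Z_i$ gives a vector $\boldsymbol z\in Z_i$ with support exactly $U_i$. Hence $z_I\ne0$ at every node of $\mathscr D_i$.

Consider the nodes of $\mathscr D_i$ that have no proper ancestor in $\mathscr D_i$. Their cells are disjoint. If $(\sigma,J)$ is one of them, Lemma 4 shows that its subtree contains at most $|S\cap J\cap U_i|$ nodes of $\mathscr D_i$. Since $J$ misses $U_{i+1}$, we obtain

$$|\mathscr D_i|\le|S\cap(U_i\setminus U_{i+1})|.$$

Summing over $i$ shows that at most $k$ nodes survive.

Every ancestor of a surviving node survives. A surviving node with $B$ children therefore ends a chain of $c$ surviving nodes with the same cell. These chains are disjoint, so there are at most $k/c$ such nodes. Every other surviving node has at most one child. This proves (5).

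Finally, if $(r,I)$ is inactive, then the cell of its parent misses $U_{r-1}$. Thus $z_I=0$ for all $\boldsymbol z\in Z_{r-1}$. ■

The bound (5) does not depend on the number of levels. This is what saves the factor $\log(n/k)$.

## 5. ANALYSIS OF THE SENSING MATRIX

We now combine the equations (2) into $m_0$ rows. Let $P<m_0$ be a positive integer that bounds the number of active equations for every $S$ with $|S|\le k$. Put

$$\rho:=P/m_0,\qquad \Lambda:=\log\frac e{1-\rho}.$$

Assume that the parameters and an integer $D$ satisfy

$$cN\le m_0,\qquad B\le\frac2\rho,\qquad D\ge1+6c\Lambda+\frac4{1-\rho}. \tag{6}$$

### 5.1. Positions of the non-zero entries

For each level $\ell$, form a pool containing $\lceil DN_\ell/m_0\rceil$ copies of each row index. Each cell of that level draws $D$ items from the pool, uniformly and without replacement. Different levels are independent. We say that a cell *owns* the rows that it draws.

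A set of cells is *closed* if it contains all ancestors of its members.

**Lemma 6.** *With probability at least $2/3$, every closed set of $s$ cells owns at least $\min\{2cs,P\}$ distinct rows, for every $s$.*

*Proof.* A closed set has closed subsets of all smaller sizes. It therefore suffices to consider $1\le s\le\lceil P/2c\rceil$. Put $u:=\min\{2cs,P\}$ and $x:=u/m_0\le\rho$.

To encode a closed set, inspect the $N$ roots and then, in breadth-first order, the children of each included cell. Record which inspected cells are included. The record has length at most $N+Bs$ and contains $s$ ones. Hence the number of closed sets of size $s$ is at most

$$\binom{N+Bs}{s}\le\big(e(N/s+B)\big)^s\le(4e/x)^s.$$

Here we used $N/s\le2cN/u\le2/x$ and $B\le2/x$.

Next, we claim that

$$(1-x)\log\frac1{1-x}\le2\Lambda\,x\log\frac1x.$$

For $x\le1/2$, the left side is at most $x$, and $2\log(1/x)\ge1$. For $1/2<x\le\rho$, use $1-x\le2x\log(1/x)$ and $\log(1/(1-x))\le\Lambda$. The entropy bound on binomial coefficients now gives

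$$\binom{m_0}{u}\le x^{-3\Lambda u}\le x^{-6c\Lambda s}.$$

For a fixed set of $u$ rows, the probability that all $Ds$ draws of $s$ given cells fall in it is at most $x^{Ds}$. The probability of failure at size $s$ is therefore at most

$$\big(4e\,x^{D-1-6c\Lambda}\big)^s\le(4e\cdot e^{-4})^s\le4^{-s},$$

by (6) and $x\le e^{-(1-\rho)}$. Summing over $s$ completes the proof. ■

Fix an assignment with this property.

### 5.2. Values of the non-zero entries

**Lemma 7.** *There is a $k$-recovering matrix $\boldsymbol A\in\mathbb Z_+^{m_0\times n}$ such that $A_{aj}\ne0$ only if row $a$ is owned by a cell containing $j$. If $N,B,c,m_0\le n$, its entries can be chosen to have $n^{O(1)}$ bits.*

*Proof.* Number the equations (2) by $t=1,\dots,E$. Write equation $t$ as $\langle\boldsymbol\varphi_t,\boldsymbol z\rangle=0$, and let $r(t)$ be its round. A row is *available* to $t$ if it is owned by the cell of $t$ or by an ancestor of that cell.

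*Choice of mixing vectors.* Take any collection of equations active for $S$. Suppose that their cells, together with all ancestors, form a closed set of size $s$. Each cell carries $2c$ equations, so the collection has at most $\min\{2cs,P\}$ members. By Lemma 6, at least that many rows are available to it. Hall's theorem therefore matches the active equations to distinct available rows.

Let $\boldsymbol g_t$ be a vector of length $m_0$ with independent indeterminates in the rows available to $t$, and zeros elsewhere. For each $S$, the matching shows that some maximal minor of the active vectors $\boldsymbol g_t$ is a non-zero polynomial.

The product of these minors over all $S$ has degree at most $m_02^n$. It is therefore non-zero at some point with coordinates in $\{1,\dots,\Gamma\}$, where $\Gamma:=m_02^n+1$. Fix such a point. For every $S$, the active vectors $\boldsymbol g_t$ are now independent.

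For a large integer $\theta$, define

$$\boldsymbol A:=\sum_{t=1}^E\theta^{\,T-r(t)}\,\boldsymbol g_t\boldsymbol\varphi_t^{\mathsf T}. \tag{7}$$

This matrix has non-negative integer entries and the required pattern.

*Inactive equations are small.* Fix $S$, and let $t$ be inactive. By Lemma 5, $\langle\boldsymbol\varphi_t,\cdot\rangle$ vanishes on $Z_{r(t)-1}$. Farkas' lemma gives

$$\boldsymbol\varphi_t=\sum_{r(t')<r(t)}\mu_{t'}\boldsymbol\varphi_{t'}+\sum_{j\notin S}\nu_j\boldsymbol e_j,\qquad\nu_j\ge0,$$

where the $\boldsymbol e_j$ are the standard basis vectors. By Carathéodory's theorem, we may assume that the vectors with non-zero coefficients are independent. Cramer's rule then gives $|\mu_{t'}|\le\Delta:=n!\,(2T)^{n^2}$.

The same argument applies to $-\boldsymbol\varphi_t$. We obtain the following case of Hoffman's bound [16]:

$$|\langle\boldsymbol\varphi_t,\boldsymbol z\rangle|\le\Delta\sum_{r(t')<r(t)}|\langle\boldsymbol\varphi_{t'},\boldsymbol z\rangle|\qquad(\boldsymbol z\in Z_0).$$

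For $\boldsymbol z\in Z_0$, put $v_t:=\theta^{T-r(t)}\langle\boldsymbol\varphi_t,\boldsymbol z\rangle$. Earlier rounds carry higher powers of $\theta$, so

$$\sum_{t\text{ inactive}}|v_t|\le\frac{E\Delta}{\theta}\,\|\boldsymbol v\|_1. \tag{8}$$

*Active equations cannot cancel.* Suppose also that $\boldsymbol A\boldsymbol z=0$, that is, $\sum_tv_t\boldsymbol g_t=0$. The active vectors are independent and have integer entries. Solving for their coefficients by Cramer's rule gives

$$\sum_{t\text{ active}}|v_t|\le\Delta'\sum_{t\text{ inactive}}|v_t|,\qquad\Delta':=m_0\cdot m_0!\,\Gamma^{m_0}. \tag{9}$$

Take $\theta:=2(1+\Delta')E\Delta$, which does not depend on $S$. Then (8) and (9) give $\|\boldsymbol v\|_1\le\|\boldsymbol v\|_1/2$. Thus $\boldsymbol v=0$, and $\boldsymbol z\in Z_T=\{0\}$. This holds for every $S$ with $|S|\le k$, so $\boldsymbol A$ is $k$-recovering by Lemma 1.

If $N,B,c,m_0\le n$, then $T$, $E$, $\log\Gamma$ and $\log\theta$ are all $n^{O(1)}$. The bound on the bit length follows from (7). ■

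### 5.3. Optimal row weight

Combining the construction with Lemma 2 gives the main result.

**Theorem 8.** *There is an absolute constant $C$ such that, for $2k<m\le n/4$ and with $\gamma,d_*$ as in (1),*

$$\frac1{24}\cdot\frac{n\,d_*}{m}\ \le\ w(n,k,m)\ \le\ C\log\Big(2+\frac1\gamma\Big)\cdot\frac{n\,d_*}{m}.$$

*The upper bound is attained by a matrix whose column weights are at most $C\log(2+1/\gamma)\,d_*$ and whose entries have $n^{O(1)}$ bits.*

*Proof.* The lower bound follows from Lemmas 1 and 2. For the upper bound, put

$$L:=\frac{\log(n/k)}{\log(1+\gamma)},$$

and note that $L\ge\max\{1,1/\gamma\}$. We may always append zero rows to reach $m$ rows.

*Case 1: $k\le4L$.* Here $d_*\ge k/4$. Split the columns evenly into $\lfloor m/(2k+1)\rfloor$ groups. Give each group its own $2k+1$ rows, with entries $a^j$ for $1\le a\le2k+1$ and $j$ in the group.

If a kernel vector is non-zero on a group, Descartes' rule gives it at least $2k+1$ sign changes there. It thus has more than $k$ negative entries. The row weights are $O(nk/m)$ and the column weights are $2k+1$.

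In the remaining cases $k>4L$. Hence $d_*=L$ and $k\min\{\gamma,1\}>4$.

*Case 2: $m\le4k$.* Here $\gamma\le1$. Choose

$$m_0=m,\qquad B=2,\qquad c=\lceil4/\gamma\rceil,\qquad N=\lfloor\gamma k/4\rfloor\ge\gamma k/8.$$

By (5), we may take $P=\lfloor(2+\gamma)k\rfloor$, and then $1-\rho\ge\gamma/4$. Also $cN\le5k/4\le m$. Thus (6) holds for an integer $D$ with

$$32/\gamma\le D=O\big(\gamma^{-1}\log(2+1/\gamma)\big).$$

Since $2cN\ge k$, we have $h+1=O(\log(n/k))$. The matrix of Lemma 7 has column weights at most

$$D(h+1)=O\big(L\log(2+1/\gamma)\big).$$

At every level, $DN_\ell\ge4k\ge m$ and $N_\ell\le n$. A row is therefore owned by at most $2DN_\ell/m$ cells of level $\ell$, each of size at most $2n/N_\ell$. Its weight is at most $4D(h+1)n/m$, as required.

*Case 3: $4k<m<32k$.* Use the construction of Case 2 with $4k$ rows. This changes the bounds by a constant factor.

*Case 4: $m\ge32k$.* Choose

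$$m_0=\lfloor m/2\rfloor,\qquad c=1,\qquad N=k,\qquad B=\big\lfloor\sqrt{m_0/(4k)}\big\rfloor\ge2.$$

By (5), we may take $P=4Bk$. Then $\rho\le1/B\le1/2$, and (6) holds with $D=20$. Since $\log B=\Omega(\log(1+\gamma))$, the column weights are at most $d:=20(h+1)=O(L)$.

Put $W:=\lceil2nd/m\rceil$. Split each row of weight $\omega>W$ into $\lceil\omega/W\rceil$ rows with disjoint supports and weights at most $W$, whose sum is the original row. This adds at most $nd/W\le m/2$ rows. It preserves the entries and the column weights, and it can only shrink the kernel. The resulting matrix is $k$-recovering, with row weights $O(nL/m)$. ■

Taking $m=3k$ in Theorem 8 and comparing with Lemma 3 separates integer matrices from binary ones.

**Corollary 9.** *For $n\ge12k$, there is a $k$-recovering matrix in $\mathbb Z_+^{3k\times n}$ with column weights $O(\log(n/k))$ and row weights $O((n/k)\log(n/k))$.*

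*As $n/k\to\infty$, every $k$-recovering matrix in $\mathbb Z_+^{3k\times n}$ with such row weights has an entry of size at least $(n/k)^{1/3-o(1)}$. Every binary $k$-recovering matrix with such row weights has $\Omega(k\log(n/k)/\log\log(n/k))$ rows.*

## 6. CONCLUSIONS

For noiseless recovery of non-negative signals, we have determined how sparse the integer sensing matrices of [2] can be. The answer is tight up to a constant factor for $(2+\varepsilon)k\le m\le n/4$ with $\varepsilon$ fixed, and it cannot be improved in order by allowing real or negative entries. When $m/k$ approaches $2$, a factor $O(\log(1/\gamma))$ remains between the bounds.

The construction uses large entries and comes with no useful noise guarantee. Lemma 3 shows that some growth of the entries is necessary when $m=O(k)$, but it is far from our upper bound. The smallest alphabet compatible with the optimal sparsity remains open.
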